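# Tight Oracle Bounds for Residual Tests in Smoothed Augmented Lagrangian Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed augmented Lagrangian (AL) schemes replace nonsmooth convex functions by $\eta$-smoothings and solve each subproblem to a tolerance $\epsilon$. Since suboptimality cannot be observed, Zhang, Shanbhag and Fang stop the inner loop by a variational-inequality residual. We determine the cost of passing this test, counted in first-order evaluations of the smoothed functions. Fix the smoothability constants, the radius of the domain, a Jacobian bound and a Slater bound on the multipliers, and let $\eta\le\epsilon/2$. An $\epsilon$-optimal point costs $\mathcal O(1/\epsilon)$ evaluations. A point that passes the test costs $\mathcal O(\epsilon^{-1}\log^{3/2}(\epsilon/\eta))$ evaluations, plus a term logarithmic in the penalty $\rho$; each evaluation is followed by an explicit convex subproblem. Existing methods give $\mathcal O(\sqrt{\rho/(\eta\epsilon)})$. Our main result is that the factor $\log^{3/2}(\epsilon/\eta)$ cannot be improved for general smoothings. The lower bound holds in high dimension for randomized methods with bounded queries, provided $\rho$ exceeds a constant and $\log(\epsilon/\eta)$ is at most a small multiple of $\epsilon^{-2}$. It needs only a linear objective and one constraint, and it persists when an $\epsilon$-optimal point is supplied for free. The same bounds hold for approximate KKT pairs of the smoothed program. Methods that never change the smoothing parameter need $\Omega(\min\{(\eta\epsilon)^{-1/2},\epsilon^{-2}\})$ evaluations.

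**Keywords** Augmented Lagrangian · Smoothing · Termination criteria · Lower complexity bounds

## 1 Introduction

Our starting point is the convex program

$$\min_{x\in\mathcal X}\ \{f(x)\mid g(x)\le0\},\tag{P}$$

where $\mathcal X\subset\mathbb R^n$ is compact and convex, and $f,g_1,\dots,g_m$ are nonsmooth but smoothable. Zhang, Shanbhag and Fang [21] solve (P) by a smoothed AL scheme (**Sm-AL**). Each epoch minimizes a smoothed augmented Lagrangian $\mathcal L_{\eta,\rho}(\cdot,\lambda)$ to a tolerance $\epsilon$, using $\mathcal O(\sqrt{\rho/(\eta\epsilon)})$ accelerated gradient steps. To stop earlier, they propose tests that certify

$$\nabla_x\mathcal L_{\eta,\rho}(x,\lambda)^\top(x-u)\le\epsilon\qquad\text{for all }u\in\mathcal X.\tag{1}$$

Condition (1) implies $\epsilon$-optimality. Lemma 7(i) of [21] also asserts the converse, which fails for $x^2/2$ on $[-1,1]$ at $x=\sqrt\epsilon$. The complexity theorems of [21] do not use the converse. Its failure, however, leaves the cost of (1) undetermined.

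> **Gap and Relevance:** The residual can be computed, whereas suboptimality cannot. The available bounds for reducing it grow polynomially in $\rho$ and $1/\eta$. We ask how much of this growth is necessary when a method may evaluate smoothings at any level.

**1.1. Related work.** (a) *Augmented Lagrangian methods.* Complexity bounds for approximate KKT points of smooth or composite programs appear in [10, 12], and more recently in [4, 17]. Accelerated methods that linearize the constraints inside each step go back to Nesterov [16, Sec. 2.3]; see also Zhang and Lan [22]. We use steps of that kind.

(b) *Smoothing techniques.* Nesterov [14] obtained $\mathcal O(1/\epsilon)$ bounds in function value by smoothing, and Beck and Teboulle [3] introduced the class of smoothable functions. Restarts with a decreasing smoothing parameter are analyzed in [2, 20]. Our Lemma 2 is an instance of that technique.

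(c) *Small gradients.* The problem of making gradients small was raised in [15]. For an $L$-smooth convex function with a minimizer within distance $R$, a gradient of norm $\delta$ costs $\Theta(\sqrt{LR/\delta})$ evaluations [5, 9, 11, 13]. Our upper bound is closest to recursive regularization [1, 6, 7, 11]. The usual analysis adds the errors of the stages, which here would give a squared logarithm; we add their squares. The closest lower bound we know is that of Foster et al. [7] for stochastic gradients. It contains one logarithm, against three in their upper bound. Our construction uses staggered maxima of affine functions as in [8], and random rotations as in [19]. To our knowledge, the tree that joins these maxima, and its smoothing, are new.

**Table 1** Cost of one smoothed AL subproblem for $\eta\le\epsilon/2$, with other parameters fixed

| Ref. | Criterion | Levels queried | Oracle calls |
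|---|---|---|---|
| [21] | $\epsilon$-optimality | $\eta$ | $\mathcal O(\sqrt{\rho/(\eta\epsilon)})$ |
| [11], applied to the subproblem | (1) | $\eta$ | $\mathcal O(\sqrt{\rho/(\eta\epsilon)})$ |
| Prop. 1† | $\epsilon$-optimality | any | $\mathcal O(\epsilon^{-1})$ |
| Thm. 1† | (1) | any | $\mathcal O(\epsilon^{-1}\log^{3/2}(\epsilon/\eta)+\log(2+\rho\eta))$ |
| Thm. 2‡ | (1) | any | $\Omega(\epsilon^{-1}\log^{3/2}(\epsilon/\eta))$ |
| Thm. 3‡ | (1) | $\eta$ | $\Omega(\min\{(\eta\epsilon)^{-1/2},\epsilon^{-2}\})$ |

† Each call is followed by a convex subproblem with linearized data, rather than a projection.
‡ Small $\epsilon$, high dimension, bounded queries and $\rho$ above a constant. Theorem 2 also requires (8).

**1.2. Applications.** The regime $\eta\ll\epsilon$ arises in two ways.

(a) *Regression.* In fused Lasso problems, $|t|$ is replaced by $\sqrt{t^2+\eta^2}-\eta$, whose derivative resembles a sign only when $|t|\gg\eta$. If the optimality conditions are to distinguish small coefficients from zeros, that resolution dictates $\eta$.

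(b) *Fixed smoothing.* In [21, Sec. 4.3], $\eta$ is set by the final accuracy, while the subproblem tolerances start at order one.

In the diminishing schedules of [21], by contrast, $\epsilon$ and $\eta$ have the same order. There the logarithm is a constant, and our bounds are of order $1/\epsilon$.

**1.3. Contributions.** Under Assumption 1 below, we prove the following.

(i) In Section 3, we give a scheme that attains (1) with only polylogarithmic dependence on $1/\eta$ and $\rho$. It also computes approximate KKT pairs of the smoothed program.

(ii) In Section 4, we prove a lower bound for randomized methods, under the restrictions listed below Table 1. It matches the leading term of (i) in the tolerance, the smoothing parameter, the radius, the smoothability constants and the multiplier bound. Thus (1) is harder than $\epsilon$-optimality by a factor of order $\log^{3/2}(\epsilon/\eta)$.

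(iii) We show that varying the smoothing parameter gives a polynomial advantage for residuals. For $\eta=\epsilon^3$ and polynomially bounded $\rho$, it lowers the cost from $\Omega(\epsilon^{-2})$ to $\mathcal O(\epsilon^{-1}\log^{3/2}(1/\epsilon))$.

**Organization.** Section 2 fixes the model. Sections 3 and 4 contain the upper and lower bounds, and Section 5 concludes. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $[\cdot]_+$ for the positive part, and $\mathbf 1$ for the all-ones vector. The projection onto $\mathcal X$ is $\Pi_{\mathcal X}$ and its normal cone is $\mathcal N_{\mathcal X}$. From here on, $\mathcal O(\cdot)$ hides only absolute constants, except in Remark 1.

## 2 A Framework for Residual Tests

### 2.1 Background and Assumptions

**Definition 1** ([3, 21]). An *$(\alpha,\beta)$-smoothing* of a convex function $\phi:\mathbb R^n\to\mathbb R$ is a family $\{\phi_\tau\}_{\tau>0}$ of convex functions with $(\alpha/\tau)$-Lipschitz gradients such that $\phi_\tau\le\phi\le\phi_\tau+\beta\tau$.

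Fix a target level $\eta>0$, a penalty $\rho>0$, a multiplier $\lambda\in\mathbb R^m_+$ and a tolerance $\epsilon>0$. Let $J_\tau$ be the Jacobian of $g_\tau$. The subproblem objective of [21] can be written as

$$\mathcal L(x)=f_\eta(x)+\psi(g_\eta(x)),\qquad \psi(u)=\max_{w\ge0}\Big\{w^\top u-\tfrac1{2\rho}\|w-\lambda\|^2\Big\}.\tag{2}$$

Here $\nabla\psi(u)=[\lambda+\rho u]_+$, $\psi(0)=0$ and $\psi\ge-\|\lambda\|^2/(2\rho)$.

**Assumption 1.**

(a) Each of $f,g_1,\dots,g_m$ is convex and comes with an $(\alpha,\beta)$-smoothing.

(b) The closed convex set $\mathcal X$ lies in a ball of radius $R$, and $\|J_\eta\|\le\Gamma$ on $\mathcal X$.

(c) For a given $B\ge1$, there are $\bar x\in\mathcal X$ and $\sigma>0$ with $g_\eta(\bar x)\le-\sigma\mathbf 1$ and
$$f_\eta(\bar x)-\min_{\mathcal X}f_\eta+\epsilon+\frac{\|\lambda\|^2}{2\rho}<\sigma B.$$

Slater's condition gives (c) for every sufficiently large $B$.

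An *oracle call* at $(x,\tau)$ returns the values and gradients of $f_\tau,g_{1,\tau},\dots,g_{m,\tau}$ at $x$. A method knows $\mathcal X$ and $\alpha,\beta,R,\Gamma,B,\eta,\rho,\lambda,\epsilon$, and it chooses both $x$ and $\tau>0$ adaptively. Only oracle calls are counted. Our bounds are expressed through

$$N=\frac{B\sqrt{\alpha\beta}\,R}{\epsilon},\qquad \chi=\frac{\epsilon}{B\beta\eta},\qquad \varphi(\chi)=\begin{cases}\sqrt\chi,&\chi\le1,\\(1+\ln\chi)^{3/2},&\chi\ge1.\end{cases}$$

We assume $N\ge1$ throughout.

### 2.2 Termination Criteria

For $x\in\mathcal X$ and $w\ge0$, define

$$\operatorname{gap}(x,w)=\max_{u\in\mathcal X}\big(\nabla f_\eta(x)+J_\eta(x)^\top w\big)^\top(x-u).$$

We compare three criteria.

- **(O)** $\mathcal L(x)-\min_{\mathcal X}\mathcal L\le\epsilon$.
- **(R)** $\operatorname{gap}(x,[\lambda+\rho g_\eta(x)]_+)\le\epsilon$.
- **(K)** $\operatorname{gap}(x,w)\le\epsilon$, $\ g_\eta(x)\le(\epsilon/B)\mathbf 1$ and $w^\top g_\eta(x)\ge-\epsilon$.

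Criterion (R) is (1). The perturbed natural-map test (T1) of [21] implies (R) by [21, Lemma 7(ii)], so our lower bounds also cover that test. Criterion (K) describes an approximate KKT pair of the smoothed program, and it makes no reference to an AL scheme.

### 2.3 Analysis of Truncated Lagrangians

Let $\psi_B$ be defined as $\psi$ is in (2), with the additional restriction $\|w\|_1\le B$. Put

$$h_\tau=f_\tau+\psi_B(g_\tau),\qquad h=h_\eta,\qquad\bar\alpha=2B\alpha,\qquad\bar\beta=2B\beta.$$

The vector $\nabla\psi_B(u)$ is the projection of $\lambda+\rho u$ onto $\{w\ge0:\|w\|_1\le B\}$. It is therefore $\rho$-Lipschitz in $u$, and it equals $\nabla\psi(u)$ whenever its $\ell_1$-norm is below $B$. Consequently, $\nabla h$ is Lipschitz on $\mathcal X$ with constant

$$L=\bar\alpha/\eta+\rho\Gamma^2.$$

The next lemma is the standard accelerated estimate [16, 18], with $f_\tau$ and $g_\tau$ linearized and $\psi_B$ kept intact.

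**Lemma 1.** *Let $\tau\ge\eta$, $\mu\ge0$ and $\hat x,z\in\mathcal X$, and put $\Psi=h+\frac\mu2\|\cdot-\hat x\|^2$. With $k\ge1$ calls at level $\tau$, one can compute $z'\in\mathcal X$ such that*

$$\Psi(z')-\Psi(u)\le\frac{2\bar\alpha\|u-z\|^2}{\tau k^2}+e_\tau\qquad\text{for all }u\in\mathcal X,$$

*where $e_\eta=0$ and $e_\tau=2\bar\beta\tau$ for $\tau>\eta$.*

**Proposition 1** (Cost of (O)). *Under Assumption 1, a point satisfying (O) can be found with $\mathcal O(1+N\min\{1,\sqrt\chi\})$ calls.*

*Proof.* The function $P(s)=\min_{\mathcal X}\{f_\eta+\psi(g_\eta+s\mathbf 1)\}$ is convex and nondecreasing. It satisfies $P(\sigma)\le f_\eta(\bar x)$ and $P\ge\min_{\mathcal X}f_\eta-\|\lambda\|^2/(2\rho)$. By Assumption 1(c), it is therefore $2B$-Lipschitz on $(-\infty,\sigma/2]$. Moreover, $s_0=\epsilon/(3B)<\sigma/2$.

Apply Lemma 1 with $3B$ in place of $B$, with $g+s_0\mathbf 1$ in place of $g$, and with $\mu=0$ and $\tau=\max\{\eta,\epsilon/(72B\beta)\}$. Within the stated number of calls, we obtain a $Bs_0$-minimizer $x$ of $f_\eta+\psi_{3B}(g_\eta+s_0\mathbf 1)$.

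Dualizing the $\ell_1$ restriction gives $\psi_{3B}(u)=\min_{s\ge0}\{\psi(u-s\mathbf 1)+3Bs\}$. Hence, for some $s\ge0$,

$$P(s_0)+Bs\ \le\ f_\eta(x)+\psi\big(g_\eta(x)+(s_0-s)\mathbf 1\big)+3Bs\ \le\ P(s_0)+Bs_0.$$

Thus $s\le s_0$, and so $\mathcal L(x)\le P(s_0)+Bs_0\le P(0)+\epsilon$. □

## 3 Upper Complexity Guarantees

### 3.1 Preliminary results

**Lemma 2.** *Let $\mu>0$ and $\hat x\in\mathcal X$, and let $y$ minimize $h+\frac\mu2\|\cdot-\hat x\|^2$ over $\mathcal X$. Given $z\in\mathcal X$ and $r>0$ with $\|z-y\|\le r$, one can compute $z'\in\mathcal X$ with $\|z'-y\|\le r/2$ using*

$$\Big\lceil\min\Big\{\frac{32\sqrt{\bar\alpha\bar\beta}}{\mu r},\ \sqrt{\frac{32\bar\alpha}{\mu\eta}}\Big\}\Big\rceil\tag{3}$$

*calls.*

The scheme is an inexact proximal point method with shrinking steps. Set $\delta=\epsilon/(2R)$, $S=\max\{0,\lceil\log_4\chi\rceil\}$ and

$$r_s=2R\,4^{-s},\qquad\gamma_s=\frac{\delta\,2^{-[s-S]_+}}{4\sqrt{S+2}},\qquad\mu_s=\frac{\gamma_s}{r_s}.$$

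Then $\sum_{s\ge0}\gamma_s^2\le\delta^2/16$. Let $K$ be the least $s\ge S$ with $\mu_s\ge\bar\alpha/\eta$. Put $\hat r_s=r_{s+1}$ for $s<K$, and $\hat r_K=\delta/(12L)$.

> **Multilevel residual scheme (ML-R).** Choose $x_0\in\mathcal X$. For $s=0,\dots,K$:
>
> [1] Set $z:=x_s$ and $r:=\delta/(4\mu_s)$.
>
> [2] While $r>\hat r_s$, apply Lemma 2 with $\mu=\mu_s$ and $\hat x=x_s$, then set $z:=z'$ and $r:=r/2$.
>
> [3] Set $x_{s+1}:=z$.
>
> Return $x^+=\Pi_{\mathcal X}[x_{K+1}-\nabla h(x_{K+1})/L]$.

For the analysis, let $y_0$ minimize $h$ over $\mathcal X$, let $d_0=0$, and define

$$y_{s+1}=\arg\min_{\mathcal X}\big\{h+\tfrac{\mu_s}2\|\cdot-x_s\|^2\big\},\qquad d_{s+1}=\mu_s(x_s-y_{s+1}).$$

Thus $d_s\in\nabla h(y_s)+\mathcal N_{\mathcal X}(y_s)$ for every $s$.

**Proposition 2** (Errors add in squares). *For $0\le s\le K$,*

$$\|d_{s+1}\|^2\le\sum_{j=0}^s\gamma_j^2\le\frac{\delta^2}{16}\qquad\text{and}\qquad\|x_{s+1}-y_{s+1}\|\le\hat r_s.$$

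*Proof.* We use induction on $s$. We have $\|x_s-y_s\|\le r_s$, by the diameter bound if $s=0$ and by the induction hypothesis otherwise. Hence $e=\mu_s(x_s-y_s)$ satisfies $\|e\|\le\gamma_s$.

Put $a=d_{s+1}-d_s$. Since $\mu_s(y_{s+1}-y_s)=e-d_{s+1}$, monotonicity of $\nabla h+\mathcal N_{\mathcal X}$ gives $a^\top d_{s+1}\le a^\top e$. Therefore

$$\|d_{s+1}\|^2-\|d_s\|^2=2a^\top d_{s+1}-\|a\|^2\le2a^\top e-\|a\|^2\le\gamma_s^2.$$

This proves the first claim. It also gives $\|x_s-y_{s+1}\|\le\delta/(4\mu_s)$, so the radius in step [1] is valid. Lemma 2 then gives the second claim. □

### 3.2 Complexity guarantees for (R) and (K)

**Theorem 1** (Upper bound). *Suppose Assumption 1 holds.*

*(a) The output of (ML-R) satisfies (R), and the number of calls is*

$$\mathcal O\Big(N\varphi(\chi)+\log\Big(2+\frac{\rho\eta\Gamma^2}{B\alpha}\Big)\Big).$$

*(b) If $\lambda=0$ and $\rho=B^2/\epsilon$, then $(x^+,\rho[g_\eta(x^+)]_+)$ satisfies (K), and the number of calls is*

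$$\mathcal O\Big(N\varphi(\chi)+\log\Big(2+\frac{\Gamma^2}{\alpha\beta\chi}\Big)\Big).$$

*Proof.* (a) *Residual.* Write $x,y,d$ for $x_{K+1},y_{K+1},d_{K+1}$. Since $y=\Pi_{\mathcal X}[y-(\nabla h(y)-d)/L]$, nonexpansiveness gives $\|x^+-y\|\le2\|x-y\|+\|d\|/L$. The vector

$$d^+=L(x-x^+)+\nabla h(x^+)-\nabla h(x)$$

belongs to $\nabla h(x^+)+\mathcal N_{\mathcal X}(x^+)$. By Proposition 2,

$$\|d^+\|\le2L\|x^+-x\|\le6L\|x-y\|+2\|d\|\le\delta.$$

Hence $\operatorname{gap}(x^+,w)\le2R\delta=\epsilon$, where $w=\nabla\psi_B(g_\eta(x^+))$.

*The truncation is inactive.* By convexity of $f_\eta+w^\top g_\eta$,

$$f_\eta(x^+)+w^\top g_\eta(x^+)\le f_\eta(\bar x)-\sigma\|w\|_1+\epsilon.$$

Also $w^\top g_\eta(x^+)\ge\psi_B(g_\eta(x^+))\ge-\|\lambda\|^2/(2\rho)$. Assumption 1(c) now yields $\|w\|_1<B$. So $w=[\lambda+\rho g_\eta(x^+)]_+$, and (R) holds.

*Number of calls.* A stage $s<K$ performs $\lceil\log_2(\delta/\gamma_s)\rceil$ halvings. We treat three ranges of $s$.

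If $s<S$, each halving has $\mu_sr>\gamma_0/4$. The first bound in (3) sums geometrically over the stage, and $\sqrt{\bar\alpha\bar\beta}/\delta=4N$. Each such stage therefore costs $\mathcal O(N\sqrt{S+2})$, and together they cost $\mathcal O(NS\sqrt{S+2})$.

If $s=S+j<K$ with $j\ge0$, then

$$1<\frac{\bar\alpha}{\mu_s\eta}=32\sqrt{S+2}\,N^2\chi\,4^{-S}2^{-j}\le32\sqrt{S+2}\,N^2\min\{1,\chi\}\,2^{-j}.$$

The stage has $\mathcal O(j+\log(S+2))$ halvings. By the second bound in (3), these stages together cost

$$\mathcal O\big(N\min\{1,\sqrt\chi\}(S+2)^{1/4}\log(S+2)\big).$$

Stage $K$ has at most $\lceil\log_2(3L\eta/\bar\alpha)\rceil$ halvings, each using at most six calls. Since $S=0$ for $\chi\le1$, and $S+2=\mathcal O(1+\ln\chi)$ otherwise, the claimed bound follows.

(b) Here $w=\rho[g_\eta(x^+)]_+$, so $w^\top g_\eta(x^+)\ge0$. The inequality $\|w\|_1<B$ gives $g_\eta(x^+)\le(\epsilon/B)\mathbf 1$. Finally, $\rho\eta/(B\alpha)=1/(\alpha\beta\chi)$. □

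**Remark 1.** In the geometric schedule of [21, Thm. 5(b)], the tolerance at epoch $k$ equals $\eta_k$, and both the multipliers and the Jacobians are bounded. With (ML-R) as inner solver, every subproblem passes (R), and accuracy $\boldsymbol\varepsilon$ costs $\tilde{\mathcal O}(1/\boldsymbol\varepsilon)$ calls in total, rather than $\tilde{\mathcal O}(\boldsymbol\varepsilon^{-3/2})$. We do not claim this overall order as new, since it also follows by applying [22] to one fixed smoothing.

## 4 Lower Complexity Bounds

The hard function has about $\log\chi$ scales. At each scale, a method must either spend $\ell$ calls uncovering a chain of affine pieces, or retain a gradient component of order $\sqrt{\alpha\beta}/\ell$. The retained components are orthogonal. Completing a chain leads to new chains at all finer scales, so completions must occur one after another.

A method could try to shrink the gradient by averaging over old and new chains. We prevent this by splitting the weights in the Euclidean norm.

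### 4.1 Preliminaries

Fix integers $1\le D\le\ell$ and a number $H>0$. Consider the binary words $v$ of length $|v|\le D$, and call $v$ *interior* if $|v|<D$. Let $\#v$ be the number of ones in $v$. Write $w\succeq v$ if $w$ extends or equals $v$. Put

$$H_v=16^{-|v|}H,\qquad H_*=16^{-(D-1)}H,\qquad\zeta=\frac{H_*}{4\ell}.$$

The coordinates are $I=\{(v,i):v\text{ interior},\ 1\le i\le\ell\}$. The *rank* of $(v,i)$ is $\ell\,\#v+i$.

Let $Y$ consist of the nonnegative vectors $y=(\theta,p,q)$, with $\theta$ indexed by words and $p,q\in\mathbb R^I$, such that $\theta_\emptyset=1$, $\|q\|\le1$ and

$$\theta_{v0}^2+\theta_{v1}^2\le\theta_v^2,\qquad\pi_v:=\theta_{v1}+\sum_{i=1}^\ell p_{v,i}\le\theta_v\qquad(v\text{ interior}).\tag{4}$$

This set is compact and convex. Unless stated otherwise, sums over words run over interior words. For $x\in\mathbb R^I$, define the *reward* of $v$ and the total by

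$$Q_v(x,y)=\frac{H_v}4\theta_{v1}+\sum_{i=1}^\ell\Big(\big(2-\tfrac i\ell\big)H_v-x_{v,i}\Big)p_{v,i},\qquad Q(x,y)=\sum_vQ_v(x,y)-q^\top(x+\zeta\mathbf 1).$$

The hard function is $F(x)=\max_{y\in Y}Q(x,y)$. For $\nu>0$, let

$$F_\nu(x)=\max_{y\in Y}\Big\{Q(x,y)-\frac\nu2\|p+q\|^2-\omega_\nu(y)\Big\},\qquad\omega_\nu(y)=2\sum_vH_v\Big[\pi_v-\frac{H_v}{4\ell\nu}\Big]_+.\tag{5}$$

The *branch at $v$* consists of the variables $\theta_w$ and $p_{w,i}$ with $w\succeq v$. If $v\ne\emptyset$, multiplying this branch by a factor in $[0,1]$ preserves membership in $Y$ and increases neither penalty in (5).

**Lemma 3.** *Let $y\in Y$.*

*(a) If no word of a set $A$ extends another, then $\sum_{v\in A}\theta_v^2\le1$. Moreover, $\|p+q\|^2\le4D$.*

*(b) For every $v$, we have $\sum_{w\succeq v}H_w\theta_w\le1.1H_v\theta_v$.*

*(c) If $x_{w,i}\ge-\zeta$ for all $w\succeq v$ and all $i$, then $\sum_{w\succeq v}Q_w(x,y)\le2.2H_v\theta_v$. If $v$ is a child of $u$, this is at most $H_u\theta_v/7$.*

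**Proposition 3** (Smoothability). *The family $\{F_\nu\}$ is a $(1,11\ell)$-smoothing of $F$. For every maximizer in (5), $\nabla F_\nu(x)=-(p+q)$. Moreover, $F_\nu\ge0$ and $F(0)\le2.2H$.*

*Proof.* Maximize in (5) first with $p+q$ fixed. This exhibits $x\mapsto F_\nu(-x)$ as the conjugate of a closed $\nu$-strongly convex function of $p+q$. Convexity, the gradient formula and the Lipschitz constant $1/\nu$ follow.

To bound $\omega_\nu(y)$, consider the words with $\pi_v>H_v/(4\ell\nu)$. Let $A$ contain those among them that extend no other such word. Each $v\in A$ satisfies $H_v<4\ell\nu\theta_v$. By Lemma 3,

$$\omega_\nu(y)\le2.2\sum_{v\in A}H_v\theta_v\le8.8\,\ell\nu\sum_{v\in A}\theta_v^2\le9\ell\nu.$$

The quadratic penalty is at most $2D\nu\le2\ell\nu$. Thus $F_\nu\le F\le F_\nu+11\ell\nu$.

Setting every variable except $\theta_\emptyset$ to zero shows that $F_\nu\ge0$. Lemma 3(c) bounds $F(0)$. □

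For an integer $t\ge1$, call $x$ *$t$-shallow* if $|x_j|\le\zeta$ for every coordinate $j$ of rank at least $t$.

**Proposition 4** (One rank per call). *Let $x$ be $t$-shallow and $\nu>0$. Every maximizer in (5) has $p_j=q_j=0$ for all $j$ of rank greater than $t$. It also has $\theta_w=0$ whenever $\#w\ge\lceil t/\ell\rceil$.*

*Proof.* If $j$ has rank at least $t$ and $q_j>0$, the derivative of the objective in $q_j$ is $-x_j-\zeta-\nu(p_j+q_j)<0$. Hence $q_j=0$ for all such $j$.

Take an interior word $v$ with $\#v=\lceil t/\ell\rceil-1$, and let $k=t-\ell\,\#v\in\{1,\dots,\ell\}$. We claim that

$$e:=\theta_{v1}+\sum_{i>k}p_{v,i}=0.$$

Suppose $e>0$. For small $s>0$, multiply the branch at $v1$ and the variables $p_{v,i}$ with $i>k$ by $1-s$. This lowers $\pi_v$ by $se$.

We first bound the reward lost. Put $a=(2-k/\ell)H_v-\zeta$, so that $\frac34H_v\le a<2H_v$. The coefficient of $p_{v,k}$ in $Q$ is at least $a$. For $i>k$, the coefficient of $p_{v,i}$ is at most $a-H_v/(2\ell)$. All coordinates in the branch at $v1$ have rank greater than $t$. By Lemma 3(c), that branch contributes at most $(\frac14+\frac17)H_v\theta_{v1}$, including the first term of $Q_v$. The reward lost is therefore at most

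$$se\Big(a-\frac{H_v}{4\ell}\Big).\tag{6}$$

*Case 1: $\pi_v>H_v/(4\ell\nu)$.* For small $s$, the penalty $\omega_\nu$ falls by at least $2H_vse$. This exceeds (6), contradicting optimality.

*Case 2: $\pi_v\le H_v/(4\ell\nu)$.* Add $se$ to $p_{v,k}$ as well. This restores $\pi_v$, so the new point is feasible and $\omega_\nu$ has not increased. Since $q_{v,k}=0$, the objective rises by at least

$$se\Big(\frac{H_v}{4\ell}-\nu p_{v,k}\Big)-\frac\nu2(se)^2.$$

As $p_{v,k}\le\pi_v-e<H_v/(4\ell\nu)$, this is positive for small $s$, again a contradiction.

The claim follows. Every word with at least $\lceil t/\ell\rceil$ ones extends $v1$ for one of these words $v$. By (4), its variables $\theta$ and $p$ vanish. □

**Proposition 5** (Shallow points have large gradients). *Suppose $4\ell\nu\le H_*$ and $t\le\ell D/4$. Every $t$-shallow point $x$ satisfies*

$$\|\nabla F_\nu(x)\|>\tfrac15\sqrt{D/\ell}.$$

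*Proof.* Since $\pi_v\le1$, the penalty $\omega_\nu$ vanishes on $Y$. Let $y$ be a maximizer in (5), and put $\hat x=x+\nu(p+q)$. By first-order optimality, $y$ maximizes the linear function $Q(\hat x,\cdot)$ over $Y$.

If $\|q\|=1$, then $\|p+q\|\ge1$ and we are done. Otherwise each $q_j$ can be increased, which forces $\hat x\ge-\zeta\mathbf 1$. We derive two further consequences of optimality.

(i) *If $|v|\le D-2$, then $\theta_{v0}^2+\theta_{v1}^2=\theta_v^2$.* If not, add the same small amount to $\theta_{v0}$ and $\theta_{v01}$. This preserves (4) and increases $Q$. It follows that each of the $D$ interior levels has squared weight one, so $\sum_v\theta_v^2=D$.

(ii) *For every interior $v$, either $\pi_v=\theta_v$ or $\theta_v^2\le2\theta_{v1}^2$.* Suppose both fail. If the first inequality in (4) is strict, increasing $\theta_{v1}$ increases $Q$. Otherwise $\theta_{v0}>\theta_{v1}$. Increase $\theta_{v1}$ by a small $s$, and shrink the branch at $v0$ so that $\theta_{v0}$ falls by $s$. This is feasible. By Lemma 3(c), it raises $Q$ by at least $(\frac14-\frac17)H_vs$, a contradiction.

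If $\theta_v^2>2\theta_{v1}^2$, then (ii) gives $\sum_ip_{v,i}\ge(1-2^{-1/2})\theta_v$. By the Cauchy–Schwarz inequality, every interior $v$ therefore satisfies

$$\theta_v^2\le2\theta_{v1}^2+12\,\ell\sum_ip_{v,i}^2.\tag{7}$$

For each $k\ge1$, consider the words that end in a one and contain exactly $k$ ones. None of them extends another, so their squared weights sum to at most one. By Proposition 4, these weights vanish for $k\ge\lceil t/\ell\rceil$. Thus $\sum_v\theta_{v1}^2<t/\ell\le D/4$.

Summing (7) gives $D<D/2+12\ell\|p\|^2$. Hence $\|p+q\|^2\ge\|p\|^2>D/(24\ell)$. □

### 4.2 Complexity of reducing a smoothed gradient

**Proposition 6.** *Let $\alpha,\beta,\eta,\Delta,\delta,\bar R>0$. Put*

$$\chi_0=\frac\Delta{\beta\eta},\quad D=1+\lfloor\log_{16}\max\{1,\chi_0\}\rfloor,\quad M_0=\sqrt{\alpha\beta\min\{1,\chi_0\}},\quad\ell=\Big\lfloor\frac{M_0\sqrt D}{17\delta}\Big\rfloor,$$

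*and suppose $\ell\ge D$. In every sufficiently large dimension $n$, there is a random convex function $\Phi$ with an $(\alpha,\beta)$-smoothing such that the following hold.*

*(a) We have $\Phi_\tau\ge0$, $\Phi(0)\le\Delta$ and $\|\nabla\Phi_\tau\|\le2M_0\sqrt{D/(11\ell)}$. The value $\Phi_\eta(0)$ is not random.*

*(b) Suppose a randomized method makes $T\le\ell D/4-1$ calls, and its queries and its output $x$ have norm at most $\bar R$. Then $\|\nabla\Phi_\eta(x)\|\le\delta$ with probability at most $1/10$.*

*Proof.* Take $H=0.4\Delta$ and $G=M_0/\sqrt{11\ell}$. Let $U$ be a uniformly random matrix with orthonormal columns $u_j\in\mathbb R^n$, $j\in I$. Define

$$\Phi(x)=F(GU^\top x),\qquad\Phi_\tau(x)=F_{\nu(\tau)}(GU^\top x),\qquad\nu(\tau)=G^2\tau/\alpha.$$

The gradient of $\Phi_\tau$ is $(\alpha/\tau)$-Lipschitz, and $11\ell\nu(\tau)\le\beta\tau$. So this is an $(\alpha,\beta)$-smoothing. Part (a) follows from Proposition 3 and Lemma 3(a).

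For (b), fix the method's random seed. Let $F_\nu^t$ be defined by (5) with $p_j=q_j=0$ imposed for all ranks greater than $t$. This function depends only on coordinates of rank at most $t$. By Proposition 4, its value and gradient agree with those of $F_\nu$ at $t$-shallow points.

Consider an auxiliary run in which call $t$ is answered using $F_\nu^t$. Project its points onto the ball of radius $\bar R$ if necessary. Denote the queries by $x^1,\dots,x^T$ and the output by $x^{T+1}$.

The point $x^t$ depends only on the columns of rank below $t$. Conditionally on those columns, any other column $u_j$ is uniform on the unit sphere of a subspace of dimension at least $n-|I|$. By Chebyshev's inequality,

$$\Pr\big(G|u_j^\top x^t|>\zeta\big)\le\frac{G^2\bar R^2}{\zeta^2(n-|I|)}.$$

For large $n$, a union bound shows that, with probability at least $9/10$, the vector $GU^\top x^t$ is $t$-shallow for every $t\le T+1$. On this event the auxiliary and actual runs coincide, by induction on $t$.

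Finally, $4\ell\nu(\eta)=\frac4{11}\Delta/\max\{1,\chi_0\}\le H_*$. On the same event, Proposition 5 gives

$$\|\nabla\Phi_\eta(x^{T+1})\|>\frac G5\sqrt{\frac D\ell}\ge\frac{M_0\sqrt D}{17\ell}\ge\delta.\qquad\square$$

### 4.3 Lower bounds for (R) and (K)

**Theorem 2** (Lower bound). *There are absolute constants $C_0,c_0>0$ with the following property. Let $\alpha,\beta,R,\eta,\epsilon>0$, $B\ge1$ and $\bar R\ge R$, and suppose that*

$$N\min\{1,\sqrt\chi\}\ge C_0\sqrt{\log(2+\chi)}.\tag{8}$$

*In every sufficiently large dimension, there is a distribution over problems (P) in which $\mathcal X$ is the ball of radius $R$ about the origin, $f$ is linear and $m=1$. For every $\lambda\in[0,B]$ and $\rho\ge4B/(\sqrt{\alpha\beta}R)$, it has these properties.*

*(a) Every problem satisfies Assumption 1 with $\Gamma=2\sqrt{\alpha\beta}$. One fixed point satisfies (O) for all the problems.*

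*(b) Any randomized method making at most $c_0N\varphi(\chi)$ calls, at arbitrary levels and at points of norm at most $\bar R$, produces an output satisfying (R) or (K) with probability at most $1/10$.*

*Proof.* Write $M=\sqrt{\alpha\beta}$. Apply Proposition 6 with $\Delta=\epsilon/B$ and $\delta=32M/N$. Then $\chi_0=\chi$ and

$$\ell=\big\lfloor N\sqrt{D\min\{1,\chi\}}/544\big\rfloor.$$

For large $C_0$, condition (8) gives $N\ge32$ and $\ell\ge8D$. Consequently, $\ell D/4-1\ge c_0N\varphi(\chi)$ for an absolute $c_0>0$.

Use variables $z=(x,t)\in\mathbb R^n\times\mathbb R$, put $b=B/4$, and set

$$f(z)=f_\tau(z)=bMt,\qquad g(z)=\Phi(x)-Mt,\qquad g_\tau(z)=\Phi_\tau(x)-Mt.$$

One call for this problem can be simulated by one call for $\Phi$.

(a) Proposition 6(a) gives $\|\nabla g_\eta\|\le2M$. At the point $(0,R)$ we may take $\sigma=MR-\epsilon/B$. The range of $f$ over $\mathcal X$ is $BMR/2$, and $\lambda^2/(2\rho)\le BMR/8$. Since $BMR=N\epsilon\ge32\epsilon$, Assumption 1(c) holds.

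Next, observe that

$$\mathcal L(z)=b\,\Phi_\eta(x)+\big[\psi(g_\eta(z))-b\,g_\eta(z)\big].$$

The bracket is smallest when $g_\eta(z)=(b-\lambda)/\rho$. Let $z^\circ=(0,t^\circ)$ attain this value. The point $z^\circ$ is not random, and

$$|t^\circ|\le\frac{\epsilon/B+B/\rho}M\le\frac R2.$$

Since $\Phi_\eta\ge0$ and $\Phi_\eta(0)\le\Delta$, we have $\mathcal L(z^\circ)-\inf\mathcal L\le\epsilon/4$. Thus $z^\circ$ satisfies (O).

(b) For $z\in\mathcal X$ and $w\ge0$, put $\xi=(w\nabla\Phi_\eta(x),\,M(b-w))$. Then $\operatorname{gap}(z,w)=\xi^\top z+R\|\xi\|$.

If (R) holds, take $w=[\lambda+\rho g_\eta(z)]_+$, so that $\xi=\nabla\mathcal L(z)$. By convexity,

$$\epsilon\ge\xi^\top(z-z^\circ)+\tfrac R2\|\xi\|\ge-\tfrac\epsilon4+\tfrac R2\|\xi\|.$$

If (K) holds, then $f(z)=b(\Phi_\eta(x)-g_\eta(z))\ge-\epsilon/4$. By convexity,

$$\xi^\top z\ge f(z)+wg_\eta(z)-wg_\eta(0)\ge-\big(\tfrac54+\tfrac wB\big)\epsilon.$$

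In both cases $R\|\xi\|\le(3+w/B)\epsilon$. The last coordinate of $\xi$ then gives

$$\Big|\frac wB-\frac14\Big|\le\frac{3+w/B}N.$$

As $N\ge32$, this forces $B/8\le w\le B$. The other coordinates give $\|\nabla\Phi_\eta(x)\|\le32\epsilon/(BR)=\delta$. Proposition 6(b) completes the proof. □

**Remark 2.** Suppose (8) holds, $\chi\ge1$ and $\Gamma=2\sqrt{\alpha\beta}$. Theorems 1(b) and 2 show that the dimension-independent complexity of (K), with bounded queries, is

$$\Theta\left(\frac{B\sqrt{\alpha\beta}\,R}{\epsilon}\Big(1+\ln\frac{\epsilon}{B\beta\eta}\Big)^{3/2}\right)$$

for both deterministic and randomized methods. The same is true of (R) in the range of Theorem 2, whenever the additive logarithm in Theorem 1(a) is $\mathcal O(N\varphi(\chi))$. On the same class, (O) costs $\mathcal O(N)$.

### 4.4 Lower bounds with fixed $\eta$

**Theorem 3.** *For suitable absolute constants, let $\chi\ge1$ and replace (8) by $N\ge C_0$. Restrict attention to methods that query only level $\eta$. Then Theorem 2 holds with the budget $c_0N\min\{\sqrt\chi,N\}$.*

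*Proof.* Keep $M$ and $\delta$ as above, and let $\kappa=\min\{\chi,(N/544)^2\}\ge1$. Apply Proposition 6 with $\kappa\beta$ in place of $\beta$, and with $\Delta=\kappa\beta\eta\le\epsilon/B$. Then $\chi_0=1$, $D=1$ and

$$\ell=\lfloor N\sqrt\kappa/544\rfloor\ge\lfloor\kappa\rfloor\ge\kappa/2.$$

Delete $\omega_\nu$ from (5) at every level. It already vanishes at level $\eta$, so neither $\Phi_\eta$ nor the run of the method changes.

The smoothing error is now at most $2\nu(\tau)=2\kappa\beta\tau/(11\ell)\le\beta\tau$. The new family is therefore an $(\alpha,\beta)$-smoothing. Moreover, $\|\nabla\Phi_\eta\|\le2M\sqrt{\kappa/(11\ell)}\le M$. The reduction in Theorem 2 applies unchanged, and for large $C_0$ the quantity $\ell/4-1$ has order $N\min\{\sqrt\chi,N\}$. □

## 5 Conclusion

For general smoothable data in high dimension, and within the range of Theorem 2, a residual test costs more than $\epsilon$-optimality by a factor of order $(1+\ln\chi)^{3/2}$ when $\chi\ge1$. The polynomial dependence on $\rho$ and $1/\eta$ in the number of oracle calls can be removed. When $\eta$ is polynomially smaller than $\epsilon$, attaining the optimal bound requires queries at other smoothing levels.

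Three questions remain open. First, we do not know whether the additive logarithm in Theorem 1 is necessary. Second, condition (8) excludes values of $\eta$ that are exponentially small in $N^2$. Third, the family (5) is continuous and monotone in its parameter, but it was designed for the lower bound. Particular smoothings, such as Moreau envelopes queried at all levels, may permit better bounds.

## Appendix

**Proof of Lemma 1.** The function $\psi_B$ is convex and nondecreasing in each coordinate. It satisfies $\psi_B(u+s\mathbf 1)\le\psi_B(u)+Bs$ for $s\ge0$. Since $1+B\le2B$, it follows that $|h_\tau-h|\le\bar\beta\tau$ for $\tau\ge\eta$. It thus suffices to prove the bound without $e_\tau$ for $\Psi_\tau=h_\tau+\frac\mu2\|\cdot-\hat x\|^2$.

Put $\Lambda=\bar\alpha/\tau$. One call at $(v,\tau)$ supplies the convex model

$$\mathcal M_v(u)=f_\tau(v)+\nabla f_\tau(v)^\top(u-v)+\psi_B\big(g_\tau(v)+J_\tau(v)(u-v)\big)+\tfrac\mu2\|u-\hat x\|^2.$$

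It satisfies $\mathcal M_v\le\Psi_\tau\le\mathcal M_v+\frac\Lambda2\|\cdot-v\|^2$. Start from $a_0=z_0=z$. For $j\ge1$, put $\vartheta_j=2/(j+1)$ and

$$\begin{aligned}
v_j&=(1-\vartheta_j)a_{j-1}+\vartheta_jz_{j-1},\\
z_j&=\arg\min_{\mathcal X}\big\{\mathcal M_{v_j}+\tfrac\Lambda j\|\cdot-z_{j-1}\|^2\big\},\\
a_j&=(1-\vartheta_j)a_{j-1}+\vartheta_jz_j.
\end{aligned}$$

For $u\in\mathcal X$, convexity of the model and strong convexity of the problem defining $z_j$ give

$$\begin{aligned}
\Psi_\tau(a_j)&\le(1-\vartheta_j)\Psi_\tau(a_{j-1})+\vartheta_j\big[\mathcal M_{v_j}(z_j)+\tfrac\Lambda j\|z_j-z_{j-1}\|^2\big]\\
&\le(1-\vartheta_j)\Psi_\tau(a_{j-1})+\vartheta_j\big[\Psi_\tau(u)+\tfrac\Lambda j(\|u-z_{j-1}\|^2-\|u-z_j\|^2)\big].
\end{aligned}$$

Subtract $\Psi_\tau(u)$, multiply by $j(j+1)/2$, and sum over $j\le k$. This yields

$$\Psi_\tau(a_k)-\Psi_\tau(u)\le\frac{2\Lambda\|u-z\|^2}{k(k+1)}.$$

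Take $z'=a_k$. □

**Proof of Lemma 2.** Apply Lemma 1 with $u=y$,

$$\tau=\max\Big\{\eta,\frac{\mu r^2}{32\bar\beta}\Big\},\qquad k=\Big\lceil\sqrt{\frac{32\bar\alpha}{\mu\tau}}\,\Big\rceil.$$

This $k$ equals (3). Each of the two error terms is at most $\mu r^2/16$. By strong convexity, $\frac\mu2\|z'-y\|^2\le\mu r^2/8$. □

**Proof of Lemma 3.** (a) Induction from the leaves, using (4), shows the following. For any set of words $w\succeq v$, none extending another, the squared weights sum to at most $\theta_v^2$. Taking $v=\emptyset$ gives the first assertion. Applying it to each level gives $\|p\|^2\le\sum_v\theta_v^2\le D$. Hence $\|p+q\|\le\sqrt D+1\le2\sqrt D$.

(b) There are at most $2^j$ words at depth $j$ below $v$. By the preceding bound and the Cauchy–Schwarz inequality, their weights sum to at most $2^{j/2}\theta_v$. It remains to note that $\sum_{j\ge0}(\sqrt2/16)^j<1.1$.

(c) Since $\zeta\le H_w/\ell$, every coefficient in $Q_w$ is at most $2H_w$. Thus $Q_w\le2H_w\pi_w\le2H_w\theta_w$, and (b) applies. The last assertion follows from $2.2/16<1/7$. □
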